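# Baseline-free thresholds for sparse anomalies in high-dimensional VAR models

Claude

*Autonomous unpublished manuscript*

**Abstract.** A collective anomaly in a vector autoregression is detected by fitting a change in the coefficients on many intervals, and asking whether any fit is too good to be due to chance. We determine how good a chance fit can be when the normal behaviour is only assumed to be stationary. For a Gaussian VAR($q$) model in dimension $p$, the worst-case null mean of the likelihood ratio statistic for a change in at most $s$ coefficients is, up to absolute constants,
$$s\log(ep^2q/s)+\min(s,pq)^2 .$$
The first term is familiar from regression. The second is caused by feedback from the errors into the regressors. Our upper bounds have exponential tails and need no spectral, mixing or minimum-length condition. It follows that a standardised lasso test can be calibrated at the regression rate for all baselines at once, whereas the best-subset test cannot. The bound for the unrestricted test also allows unit roots, and gives a valid scan when the baseline is unknown.

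*Keywords:* Collective anomaly; high-dimensional time series; lasso; likelihood ratio; self-normalised martingale

## 1 Introduction

Many multivariate series are monitored for short departures from their usual dynamics. Examples include transport demand, brain activity and panels of economic indicators. Such series are often persistent or nearly periodic, so the intervals of interest may be too short for the process to mix. A detection rule has to allow for what such a process can do by chance.

Maeng, Eckley and Fearnhead (2021) model a collective anomaly as an interval on which a few coefficients of a vector autoregressive (VAR) model leave their baseline values. They scan intervals with a lasso statistic and compare it with the unrestricted likelihood ratio, or ordinary least squares (OLS), statistic. Their theoretical lasso penalty contains a constant that depends on the baseline, and they refer the OLS statistic to a $\chi^2_{p^2}$ distribution.

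If the design were independent of the errors, calibration would need no information about it. The likelihood ratio statistic for $s$ given coefficients would be chi-squared, and its maximum over all choices of $s$ out of $m$ coefficients would have mean $O(s\log(em/s))$, however ill-conditioned the design. In a VAR model the design is made of past errors, and the chi-squared law is only a long-interval limit for a fixed baseline. We ask what replaces it: *over all stationary baselines, how large can the likelihood ratio statistic for a sparse change be when there is no change?*

Three bodies of work bear on this question. The theory of sparse VAR models and their change-points uses constants that depend on the extreme eigenvalues of the spectral density (Basu and Michailidis, 2015; Wang et al., 2019). Econometricians have long studied the distortion caused by persistent regressors (Stambaugh, 1999), and have obtained uniform asymptotics in fixed dimension under restrictions on the roots near the unit circle (Mikusheva, 2007; Holberg and Ditlevsen, 2023). Finally, self-normalised martingale inequalities need no mixing (Abbasi-Yadkori et al., 2011; Simchowitz et al., 2018; Ziemann, 2024), but contain a log-determinant that depends on the baseline. For the OLS statistic under a $p\times p$ unit Jordan block, the version with the identity as regulariser gives a bound of order $p^3\log n$ on long intervals of length $n$.

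We answer the question up to absolute constants, for every dimension, order and sparsity. The answer rests on three results.

1. The statistic for any $s$ given coefficients is $O(s^2)$, whatever the dimension, the interval and the stationary baseline. This holds for arbitrary stationary Gaussian predetermined regressors.
2. The statistic for all $p^2q$ coefficients is $O(p^2q^2)$ for every non-explosive baseline.
3. For $s\le pq$, there are stationary baselines under which $s$ coefficients of a single equation give a statistic of order $s^2$.

Thus, in the worst case, one row of the coefficient matrix overfits as much as the whole matrix.

The closest work is that of Chen et al. (2026), who ask when a self-normalised martingale can be bounded without a regulariser. Their Theorem 7 shows that, for general predictable regressors, its squared norm can grow linearly in $n$ with only two regressors. Our first result shows that for stationary Gaussian regressors it does not grow at all. To our knowledge this is new even for $s=2$. Chardon et al. (2026) study a related finite-sample question for logistic regression.

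Our proofs borrow the method of mixtures (de la Peña et al., 2009), extrapolation in the style of Turán (1984), row reweighting (Cohen et al., 2015), spectral sparsification (Batson et al., 2012) and sample compression (Littlestone and Warmuth, 1986). The lower bound is an extreme form of the spurious dynamics created by detrending (Nelson and Kang, 1981).

Section 2 defines the tests, Section 3 states the results, and Section 4 discusses their limits. All proofs are in the supplementary material that follows the references.

## 2 Methodology

### 2.1 Problem setting

Put $N=pq$ and consider the $p$-dimensional model
$$x_t=A_tz_t+\varepsilon_t,\qquad z_t=(x_{t-1}',\dots,x_{t-q}')'\in\mathbb R^N,\qquad \varepsilon_t\overset{\text{i.i.d.}}{\sim}\mathcal N(0,\Sigma),\qquad t=1,\dots,T,$$
where $\Sigma$ is known and positive definite. With no anomaly, $A_t$ equals the baseline $A^{(1)}\in\mathbb R^{p\times N}$ throughout. An anomaly is an interval $[\eta_1,\eta_2]$ on which $A_t=A^{(2)}\ne A^{(1)}$. We write $a_1,\dots,a_N$ for the eigenvalues of the companion matrix of $A^{(1)}$.

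Until Section 2.3 the baseline is given, so the residuals $y_t=x_t-A^{(1)}z_t$ are observed. Twice the log-likelihood ratio for a change $\Theta$ on an interval $J$ is
$$\ell_J(\Theta)=\sum_{t\in J}\Big\{\|\Sigma^{-1/2}y_t\|^2-\|\Sigma^{-1/2}(y_t-\Theta z_t)\|^2\Big\}.$$

### 2.2 Test statistics

**The best-subset and OLS methods.** For a set $S$ of matrix positions and $1\le s\le pN$, let
$$T_S(J)=\max_{\operatorname{supp}\Theta\subseteq S}\ell_J(\Theta),\qquad T^{\rm sub}_s(J)=\max_{|S|\le s}T_S(J),\qquad T^{\rm ols}(J)=T^{\rm sub}_{pN}(J).$$

**The standardised lasso method.** Let
$$T^{\rm lasso}(J)=\max_\Theta\Big\{\ell_J(\Theta)-\lambda\sum_{i,j}w_{ij}(J)|\Theta_{ij}|\Big\},\qquad w_{ij}(J)^2=(\Sigma^{-1})_{ii}\sum_{t\in J}z_{tj}^2 .$$
Maeng et al. (2021) use unit weights. Data-dependent weights are standard in regression (for example, Belloni et al., 2012), and here they also let one $\lambda$ serve intervals of all lengths. The optimality condition at $\Theta=0$ gives
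$$T^{\rm lasso}(J)=0\iff T_1^{\rm sub}(J)\le\lambda^2/4. \tag{1}$$

We call a threshold or penalty *baseline-free* if it depends on neither $A^{(1)}$ nor $\Sigma$. Our thresholds are based on
$$\Psi(s)=s\log(ep^2q/s)+\min(s,pq)^2 .$$
Throughout, $c$ and $C$, with or without subscripts, are positive absolute constants. Those without subscripts may change from line to line.

> **Algorithm 1: Baseline-free anomaly detection at level $\alpha$**
>
> **Step 1.** Choose any collection of intervals in $[1,T]$, possibly all of them.
>
> **Step 2.** On each interval compute $T_s^{\rm sub}(J)$ for any desired values of $s$, or $T^{\rm lasso}(J)$ with $\lambda^2=C_1\log(epqT/\alpha)$.
>
> **Step 3.** Declare an anomaly if some $T_s^{\rm sub}(J)$ exceeds $C_1\{\Psi(s)+\log(T/\alpha)\}$, or some $T^{\rm lasso}(J)$ is positive.

### 2.3 Extension to an unknown baseline

For a set of times $I$, let $\mathrm{RSS}(I)=\min_A\sum_{t\in I}\|\Sigma^{-1/2}(x_t-Az_t)\|^2$. When $A^{(1)}$ is unknown, the likelihood ratio statistic is
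$$T^{\rm unk}(J)=\mathrm{RSS}([1,T])-\mathrm{RSS}(J)-\mathrm{RSS}([1,T]\setminus J).$$
Its null distribution depends on the unknown baseline, so it cannot be simulated exactly.

## 3 Theoretical results

We use one or other of the following assumptions.

**Assumption 1.** $\max_j|a_j|<1$, and the process starts in its stationary distribution.

**Assumption 2.** $\max_j|a_j|\le1$, and the initial values are arbitrary.

Neither contains a constant. In particular, there is no stability margin and no bound on $\|A^{(1)}\|$, on the spectral density or on the condition number of $\Sigma$. Our main result is as follows.

**Theorem 1.** *Suppose there is no anomaly. For all $p,q\ge1$ and $1\le s\le p^2q$,*
$$c\,\Psi(s)\le\sup E\,T_s^{\rm sub}(J)\le C\,\Psi(s),$$
*where the supremum is over all interval lengths and all $(A^{(1)},\Sigma)$ satisfying Assumption 1. Moreover, under Assumption 1, for every $J$ and $u\ge0$,*
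$$P\big(T_s^{\rm sub}(J)>C\{\Psi(s)+u\}\big)\le e^{-u}.$$

There are three regimes. Up to $s\asymp\log(epq)$ the worst case has the same order as in regression. It then grows like $s^2$ until $s=pq$, after which further coefficients change it by at most a constant factor.

The next three theorems are the ingredients. The first does not require a VAR model, and allows any spectrum, including long memory and exact periodicities.

**Theorem 2.** *Let $(e_t,W_t)_{t\in\mathbb Z}$ be a stationary centred Gaussian process with $e_t\in\mathbb R^m$ and $W_t\in\mathbb R^{m\times s}$. Suppose that $e_t\sim\mathcal N(0,I_m)$ is independent of $\{e_{r-1},W_r:r\le t\}$. For every $n\ge1$, the statistic*
$$\Lambda=\sup_{\theta\in\mathbb R^s}\sum_{t=1}^n\big\{\|e_t\|^2-\|e_t-W_t\theta\|^2\big\}$$
*satisfies $E\exp(\Lambda/8)\le\exp(130s^2)$. In particular, under Assumption 1 with no anomaly, this bound holds for $T_S(J)$ whenever $|S|=s$.*

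For the OLS statistic, Theorem 2 gives only $p^4q^2$. The finite dimension of the state leads to a much better bound.

**Theorem 3.** *Suppose that $A_t=A^{(1)}$ for $t\in J$, with arbitrary values of the process before $J$. Put $\mu=\sum_j\log^+|a_j|$. For every $u\ge0$,*
$$P\big(T^{\rm ols}(J)>C\{p^2q^2+|J|\mu+u\}\big)\le e^{-u}.$$
*Under Assumption 2, $\mu=0$.*

For $q=1$, therefore, the $\chi^2_{p^2}$ law understates the null mean by at most a constant factor, for every non-explosive baseline and every interval. Some term for explosive roots is needed, since least squares is inconsistent when $A^{(1)}=2I_2$ (Phillips and Magdalinos, 2013).

**Theorem 4.** *Let $1\le k\le pq$ and $|J|\ge k^2$. There are a baseline satisfying Assumption 1, with $\Sigma=I_p$, and a set $S$ of at most $k$ positions in the first row, such that with no anomaly*
$$P\big(T_S(J)\ge ck^2\big)\ge1-C/k^2 .$$

The mechanism is simple. Half of the regressors are slow, nearly deterministic oscillations, which absorb the lowest $ck$ Fourier frequencies. The other half form a causal filter that amplifies those frequencies by $e^{ck}$. The log-gain of this filter integrates to zero, so it damps the remaining frequencies by about $\exp(-ck^2/|J|)$. The residual sum of squares then falls by order $k^2$. Taking $k=pq$ shows that the $\chi^2_{p^2q}$ law can understate the OLS statistic by a factor of order $q$.

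We now turn to the consequences for detection.

**Corollary 1.** *Let Assumption 1 hold and let $C_1$ be a large enough absolute constant. If there is no anomaly, Algorithm 1 declares one with probability at most $\alpha$.*

By (1), the null behaviour of the lasso depends only on one-coefficient statistics, so it never pays the quadratic term. This gives it a statistical advantage over best subset when both must be baseline-free.

**Corollary 2.** *Fix $p,q$, $\alpha\in(0,1/2]$ and $s$ with $C\log(epq/\alpha)\le s\le pq$. Let $\Sigma=I_p$ and test a single interval $J$ of length $n$. Give the best-subset test any baseline-free threshold with level at most $\alpha$ for all baselines satisfying Assumption 1. Give the lasso test the penalty $\lambda^2=C_1\log(epq/\alpha)$, which has the same level guarantee.*

*Suppose that in fact $A^{(1)}=0$ and $A^{(2)}=H/\sqrt n$ on $J$, where $H$ is fixed and has at most $s$ nonzero entries. As $n\to\infty$:*

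*(a) the lasso test has limiting power at least $1-\alpha$ if $\|H\|_F^2\ge Cs\log(epq/\alpha)$;*

*(b) the best-subset test has limiting power at most $\alpha$ if $\|H\|_F^2\le cs^2$.*

The last corollary needs neither knowledge of the baseline nor an assumption on the accuracy of an estimate of it.

**Corollary 3.** *Let Assumption 2 hold. Declare an anomaly if $\max_JT^{\rm unk}(J)>C_2\{p^2q^2+\log(T/\alpha)\}$, where the maximum is over all intervals and $C_2$ is large enough.*

*(a) The probability of a false alarm is at most $\alpha$.*

*(b) Let $q=1$, and let $A^{(2)}$ also have spectral radius at most one. An anomaly of length $n\le T/3$ is detected with probability at least $1-\alpha$ if*
$$n\min\big\{1,\|\Sigma^{-1/2}(A^{(2)}-A^{(1)})\Sigma^{1/2}\|_F^2\big\}\ge C\{p^2+\log(T/\alpha)\}.$$

## 4 Discussion

In a Gaussian VAR model, stationarity alone controls the false alarms of a sparse scan. The price of assuming nothing more is the term $\min(s,pq)^2$, which the best-subset statistic must pay and the standardised lasso avoids.

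These results identify orders of magnitude. The constants are too large for routine use, and we report no numerical study. The baselines in Theorem 4 are very persistent and badly conditioned. When the baseline is known exactly, a threshold can be simulated for it, and Corollary 2(b) does not apply to such a threshold.

The proofs use Gaussian errors and a known $\Sigma$, and we do not know how far either condition can be relaxed. The sharp constant in Theorem 3 is also open. For $p$ independent random walks, the closely related Johansen trace statistic is about $2p^2$ on long samples (Onatski and Wang, 2018). It is natural to ask whether this is asymptotically the worst case for $q=1$.

---

# Supplementary Material

## 1 Technical proofs

We prove two lemmas, then Theorems 2–4, and finally Theorem 1 and the corollaries. A fixed interval is labelled $J=\{1,\dots,n\}$. The lag operator is $\mathsf L$, the Euclidean and operator norms are $\|\cdot\|$, and $P_X$ is the projection onto the column space of $X$. Besides textbook concentration inequalities (Vershynin, 2018, Chapters 2 and 4), we use two published results.

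**(H)** If $Y$ is a polynomial of degree at most $k$ in a Gaussian vector, then $\|Y\|_{L^4}\le3^{k/2}\|Y\|_{L^2}$ (Janson, 1997, Chapter 5).

**(S)** Let $H=\sum_l\rho_l\rho_l'$ be a finite sum with $\rho_l\in\mathbb R^d$. There are weights $\nu_l\ge0$, at most $4d$ of them nonzero, such that $H\preceq\sum_l\nu_l\rho_l\rho_l'\preceq9H$ (Batson et al., 2012, Theorem 3.1).

The first lemma says that a stationary process which responds strongly to the errors inside an interval must have large variance in many directions.

**Lemma 1.** *In the setting of Theorem 2, fix $\theta$ and put $v_t=W_t\theta$. Stack $v_1,\dots,v_n$ and $e_1,\dots,e_n$ into vectors $v$ and $e$. Let $M=E(ve')$, and let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $\Gamma=E(vv')$. For $2\le K\le n$,*
$$\|M\|^2\le2^{9K}\lambda_K .$$

**Proof of Lemma 1.** Let $h=\lfloor n/K\rfloor$, so that $Kh\le n\le2Kh$. For a unit vector $g=(g_1',\dots,g_h')'\in\mathbb R^{hm}$, define the stationary scalar sequence
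$$\xi_j=\sum_{t=1}^hg_t'v_{(j-1)h+t},\qquad j\in\mathbb Z .$$
The vectors $(\phi_1g',\dots,\phi_Kg',0)'$ form a $K$-dimensional subspace. By the Courant–Fischer theorem, some $\phi\ne0$ has $\operatorname{Var}(\sum_j\phi_j\xi_j)\le\lambda_K\|\phi\|^2$. With $\phi(z)=\sum_j\phi_jz^{j-1}$ and $\nu$ the spectral measure of $\xi$, this reads
$$\int|\phi(e^{i\omega})|^2\,\nu(d\omega)\le\lambda_K\int_{-\pi}^{\pi}|\phi(e^{i\omega})|^2\frac{d\omega}{2\pi}. \tag{2}$$

On the unit circle, $|z-\zeta|$ equals both $|1-\bar\zeta z|$ and, for $\zeta\neq0$, $|\zeta||1-z/\zeta|$. Apply the first form to the roots of $\phi$ in the closed unit disc and the second to the others. This shows that $|\phi|$ is proportional on the circle to $|b|$, for a real polynomial
$$b(z)=\prod_{i=1}^{K-1}(1-b_iz),\qquad|b_i|\le1.$$
Hence (2) holds for $b$, and $\|b(\mathsf L)\xi_j\|_{L^2}\le2^{K-1}\lambda_K^{1/2}$ for every $j$.

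Put $\xi_j^0=E(\xi_j\mid e)$. Conditional expectation is a contraction, so the same bound holds for $b(\mathsf L)\xi^0_j$. Since $\xi_j^0=0$ for $j\le0$,
$$\xi_j^0=\sum_{i=0}^{j-1}\pi_i\,b(\mathsf L)\xi^0_{j-i},\qquad\text{where }\frac1{b(z)}=\sum_{i\ge0}\pi_iz^i,\quad|\pi_i|\le\binom{i+K-2}{i}\le2^{i+K-2}.$$
Thus $\|\xi_j^0\|_{L^2}\le2^{4K-3}\lambda_K^{1/2}$ for $j\le2K$.

Now $E(v\mid e)=Me$. Split the rows of $M$ into at most $2K$ blocks $M_j$ of $h$ consecutive times, padding $g$ with zeros if the last block is shorter. Then $\|\xi_j^0\|_{L^2}=\|M_j'g\|$. As $g$ was arbitrary,
$$\|M\|^2\le\sum_j\|M_j\|^2\le2K\,2^{8K-6}\lambda_K\le2^{9K}\lambda_K.\qquad\square$$

The second lemma is a discrete form of Jensen's formula that survives the deletion of some frequencies. Let $\mathbb U_n$ be the set of $n$th roots of unity.

**Lemma 2.** *Let $1\le p\le N$ and $r(z)=\prod_{j=1}^N(1-b_jz)/(1-a_jz)$, where $a_j,b_j\in\mathbb C$ and no $a_j$ lies in $\mathbb U_n$. Put*
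$$\psi=\max\{-p\log2,\ \log|r|,\ 2\log|r|-p\log2\}.$$
*For every $\mathcal E\subseteq\mathbb U_n$,*
$$\sum_{\zeta\in\mathbb U_n\setminus\mathcal E}\psi(\zeta)\ge-CN(|\mathcal E|+N)-n\sum_j\log^+|a_j| .$$

**Proof of Lemma 2.** Put $K=|\mathcal E|+2N$. If $n<2K$, the bound $\psi\ge-p\log2$ suffices, so assume $n\ge2K$.

*Step 1: one factor.* For $|a|\le1$ define $g_a(\zeta)=\log\max\{|1-a\zeta|,1/n\}$, and let $\zeta_a$ minimise $|1-a\zeta|$ over $\mathbb U_n$.

Suppose that $\zeta$ and $\zeta_*$ are at cyclic distance $j$ and $|1-a\zeta_*|\le|1-a\zeta|$. Since $|1-a\zeta|=|\bar\zeta-a|$, the triangle inequality gives
$$|1-a\zeta|\ge|\zeta-\zeta_*|/2\ge2j/n. \tag{3}$$
In particular, $g_a(\zeta)=\log|1-a\zeta|$ for $\zeta\ne\zeta_a$. We claim that:

(i) $\big|\sum_{\mathbb U_n}g_a-n\log^+|a|\big|\le C$;

(ii) for each arc of $k$ consecutive points of $\mathbb U_n$, some $\kappa$ satisfies $\sum_{\rm arc}|g_a-\kappa|\le Ck$.

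For (i), write $a\zeta_a=y=\rho e^{i\varphi}$ with $|\varphi|\le\pi/n$. Then
$$\exp\sum_{\mathbb U_n}g_a=\max\big\{|1-y^n|,\ |1+y+\dots+y^{n-1}|/n\big\}\le2 .$$
If $\rho^n\le1/2$, the first entry is at least $1/2$. Otherwise
$$|1-y^n|^2=(1-\rho^n)^2+4\rho^n\sin^2(n\varphi/2)\ge\frac{n^2(1-\rho)^2}{4}+\frac{2n^2\varphi^2}{\pi^2}\ge\frac{n^2|1-y|^2}{5},$$
so the second entry is at least $5^{-1/2}$. (It equals one if $y=1$.)

For (ii), let $\delta$ be the minimum of $|1-a\zeta|$ on the arc, attained at $\zeta_*$, and take $\kappa=\log(\delta+2\pi k/n)$. At cyclic distance $j$ from $\zeta_*$, (3) gives
$$0\le\kappa-g_a\le\log\{1+2\pi k/\max(j,1)\}.$$
Each $j<k$ occurs at most twice, and the sum is at most $Ck$.

For $|a|>1$, put $g_a=\log|a|+g_{1/\bar a}$ and $\zeta_a=\zeta_{1/\bar a}$. Properties (i) and (ii) persist. So does the identity $g_a(\zeta)=\log|1-a\zeta|$ for $\zeta\ne\zeta_a$, because $|1-a\zeta|=|a||1-\zeta/\bar a|$.

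*Step 2: moving weight off the deleted points.* Add all the points $\zeta_{a_j}$ and $\zeta_{b_j}$ to $\mathcal E$, obtaining a set $\mathcal E_1$ with $|\mathcal E_1|\le K\le n/2$. We cover $\mathcal E_1$ by disjoint arcs, each having exactly half of its points in $\mathcal E_1$.

To do so, label the points of $\mathcal E_1$ by $+1$ and the others by $-1$. The total is nonpositive. Cutting the cycle just after a minimum of the partial sums therefore makes every terminal sum nonpositive. Moving forward from the cut, open an arc at the first uncovered $+1$, and close it when its sum first returns to zero. Repeat until $\mathcal E_1$ is covered.

Let $\chi=0$ on $\mathcal E_1$, $\chi=2$ on the rest of the arcs, and $\chi=1$ elsewhere. The function $\chi-1$ sums to zero on each arc, and the arcs contain at most $2K$ points. By (i) and (ii),
$$\Big|\sum_{\mathbb U_n}\chi g_a-n\log^+|a|\Big|\le CK$$
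for every $a$. The definition of $\psi$ now gives
$$\sum_{\zeta\notin\mathcal E}\psi(\zeta)\ge\sum_{j=1}^N\sum_{\mathbb U_n}\chi\,(g_{b_j}-g_{a_j})-2Kp\log2\ge-CNK-n\sum_j\log^+|a_j|.\qquad\square$$

**Proof of Theorem 2.** Put $K=4s+8$. We always have $\Lambda\le\sum_t\|P_{W_t}e_t\|^2$, and each term is conditionally chi-squared with at most $s$ degrees of freedom. Hence $Ee^{\Lambda/8}\le(4/3)^{ns/2}$, which settles the case $n<K$. Assume $n\ge K$.

Use the notation of Lemma 1, in which $v$, $M$ and $\Gamma$ depend on $\theta$. For $\delta>0$ let
$$f(\theta)=2e'v-\|v\|^2,\qquad\Lambda_\delta=\max_\theta\{f(\theta)-\delta\|\theta\|^2\},\qquad D=\det\Big(\delta I+\sum_tW_t'W_t\Big)^{1/2}.$$
Gaussian integration gives, for any $\gamma>0$,
$$\int D\,e^{\{f(\theta)-\delta\|\theta\|^2\}/8}d\theta=(8\pi)^{s/2}e^{\Lambda_\delta/8},\qquad\int D\,e^{-\gamma(\|v\|^2+\delta\|\theta\|^2)}d\theta=(\pi/\gamma)^{s/2}. \tag{4}$$
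We compare the expectations of the two integrands at each $\theta$. This avoids any lower bound on the Gram matrix.

Fix $\theta$, and let $\gamma$ be the largest power of two not exceeding $1/\{32(1+\|M\|^2)\}$. Put
$$Z=Ee^{-\gamma\|v\|^2}=\det(I+2\gamma\Gamma)^{-1/2},$$
and write $E_\gamma$ for expectation under the density $Z^{-1}e^{-\gamma\|v\|^2}$. Under this measure $(e_t,W_t)_{1\le t\le n}$ is still Gaussian. We need three estimates.

*Step 1: the cross term.* Write $v=Me+v^-$, where $v^-$ is independent of $e$. The matrix $M$ is strictly lower triangular, so $B=I-M/2$ has determinant one. Given $v^-$, change variables to $\tilde e=e-v/2=Be-v^-/2$. This shows that $\exp(e'v/2-\|v\|^2/8)$ is a probability density under which $(\tilde e,v^-)$ has the original law of $(e,v^-)$. Since $v=B^{-1}(M\tilde e+v^-)$,
$$E\exp\Big(\frac{e'v}2-\frac{3\|v\|^2}{16}\Big)=\det\Big(I+\frac{B^{-1}\Gamma (B')^{-1}}8\Big)^{-1/2}\le\det\Big(I+\frac{\Gamma}{8\|B\|^2}\Big)^{-1/2}\le Z .$$
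The last step uses $\|B\|^2\le2(1+\|M\|^2)$. Therefore
$$E_\gamma e^U\le1,\qquad U=e'v/2-3\|v\|^2/16+\gamma\|v\|^2. \tag{5}$$

*Step 2: the determinant.* The variable $D^2$ is a polynomial of degree at most $2s$. With norms taken under $E_\gamma$, (H) gives $\|D\|_{L^8}\le3^{s/2}\|D\|_{L^4}$. Hölder's inequality gives $\|D\|_{L^4}\le\|D\|_{L^1}^{1/7}\|D\|_{L^8}^{6/7}$. Hence
$$(E_\gamma D^4)^{1/4}\le27^sE_\gamma D. \tag{6}$$

*Step 3: the gain from stationarity.* We have
$$E_\gamma e^{-\|v\|^2/16}=\prod_i\Big(\frac{1+2\gamma\lambda_i}{1+2\gamma\lambda_i+\lambda_i/8}\Big)^{1/2}\le\min\{1,\,16\gamma+8/\lambda_K\}^{K/2}\le(2^{10K}\gamma)^{K/2}. \tag{7}$$
To check the last inequality, note that $1\le128\gamma$ if $\|M\|\le1$. If $\|M\|>1$, then $\|M\|^{-2}\le128\gamma$, so Lemma 1 gives $8/\lambda_K\le2^{9K+10}\gamma$. In both cases the inequality follows from $K\ge12$.

*Step 4: comparison.* Since $\gamma\le1/32$, we have $f/8+\gamma\|v\|^2\le U/2-\|v\|^2/64$. Apply Hölder's inequality with exponents $4,2,4$, then (5)–(7) and $K/8=s/2+1$:
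$$E\big(De^{f/8}\big)\le Z\,E_\gamma\big(D\,e^{U/2}e^{-\|v\|^2/64}\big)\le27^s\,2^{5K^2/4}\,\gamma^{s/2+1}\,E\big(De^{-\gamma\|v\|^2}\big).$$
To remove the dependence of $\gamma$ on $\theta$, bound the right side by its sum over $\gamma=2^{-j}$, $j\ge5$. Multiply by $e^{-\delta\|\theta\|^2/8}\le e^{-\gamma\delta\|\theta\|^2}$ and integrate over $\theta$. By (4),
$$Ee^{\Lambda_\delta/8}\le8^{-s/2}\,27^s\,2^{5K^2/4}\sum_{j\ge5}2^{-j}\le e^{130s^2},$$
because $K\le12s$. Monotone convergence as $\delta\downarrow0$ proves the bound for $\Lambda$.

For $T_S(J)$, take $e_t=\Sigma^{-1/2}\varepsilon_t$ and $W_t\theta=\Sigma^{-1/2}\Theta z_t$, where $\theta$ lists the entries of $\Theta$ in $S$. $\square$

**Proof of Theorem 3.** With $e_t=\Sigma^{-1/2}\varepsilon_t$, the companion form is $z_{t+1}=Fz_t+Be_t$. Let $X$ and $\mathbf E$ have rows $z_t'$ and $e_t'$. Then $T^{\rm ols}(J)=\|P_X\mathbf E\|_F^2$. We bound this quantity for arbitrary $F\in\mathbb R^{N\times N}$ and $B\in\mathbb R^{N\times p}$.

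The statistic is a supremum of continuous functions of $F$, and so is lower semicontinuous. Replacing $F$ by $\tau F$ with $\tau\uparrow1$ does not increase $\mu$. By Fatou's lemma we may therefore assume that $I-F^n$ is invertible.

*Step 1: reduction to independent blocks.* Let $z_t^\circ$ solve the same recursion with $z^\circ_{n+1}=z^\circ_1$, and let $X^\circ$ have rows $z_t^{\circ\prime}$. Then $z_t-z_t^\circ=F^{t-1}(z_1-z_1^\circ)$. By the Cayley–Hamilton theorem, every column of $X-X^\circ$ lies in a fixed subspace of $\mathbb R^n$ of dimension at most $N$. Let the columns of a deterministic $n\times N$ matrix $X^{\rm det}$ span this subspace. With $Z=(X^\circ,X^{\rm det})$, which has $d=2N$ columns,
$$T^{\rm ols}(J)\le\|P_Z\mathbf E\|_F^2 .$$

For $\zeta\in\mathbb U_n$ put $\hat e(\zeta)=n^{-1/2}\sum_t\zeta^te_t$. The corresponding transform of $z^\circ$ is $\zeta(I-\zeta F)^{-1}B\hat e(\zeta)$. Express $Z$ and $\mathbf E$ in the real orthonormal Fourier basis of $\mathbb R^n$. Their rows then split into blocks $(Z_i,\mathbf E_i)$ of one or two rows, one block for each set $\{\zeta,\bar\zeta\}$. The $\mathbf E_i$ are independent standard Gaussian matrices, and $Z_i$ is an affine function of $\mathbf E_i$.

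*Step 2: an exponential bound with blocks removed.* For $\Theta=(\Theta_1,\Theta_2)\in\mathbb R^{p\times d}$ let
$$f_i(\Theta)=\|\mathbf E_i\|_F^2-\|\mathbf E_i-Z_i\Theta'\|_F^2.$$
The linear part $\mathcal R_i$ of the map $\mathbf E_i\mapsto\mathbf E_i-Z_i\Theta'$ multiplies $\hat e(\zeta)$ by $I-\zeta\Theta_1(I-\zeta F)^{-1}B$. This matrix has determinant
$$r(\zeta)=\frac{\det\{I-\zeta(F+B\Theta_1)\}}{\det(I-\zeta F)},$$
which is of the form in Lemma 2. If the block has $n_i$ rows, then $\mathcal R_i$ acts on a space of real dimension $n_ip$, and $|\det\mathcal R_i|=|r(\zeta)|^{n_i}$. Completing the square,
$$Ee^{f_i(\Theta)/4}\le\det\{(I+\mathcal R_i'\mathcal R_i)/2\}^{-1/2}\le e^{-n_i\psi(\zeta)/2}.$$
The second inequality holds because each singular value $\sigma$ satisfies $(1+\sigma^2)/2\ge\max\{1/2,\sigma,\sigma^2/2\}$. By independence and Lemma 2, for every $\Theta$ and every fixed set $\mathcal I$ of at most $4d$ blocks,
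$$E\exp\Big\{\frac14\sum_{i\notin\mathcal I}f_i(\Theta)\Big\}\le\exp(CN^2+n\mu/2). \tag{8}$$

*Step 3: isolating the influential rows.* Fix $\delta>0$ and put $G=\delta I+Z'Z$. Let $\Gamma_i=E(Z_i'Z_i)$ and $\beta=1/\{C_0(d+u)\}$. Choose deterministic weights $w_i\in(0,1]$ to maximise
$$\beta\sum_i\log w_i-\log\det V_0,\qquad V_0=\delta I+\sum_iw_i\Gamma_i .$$
A maximum exists because $V_0\succeq\delta I$. At the maximum, $w_i\operatorname{tr}(V_0^{-1}\Gamma_i)\le\beta$ for all $i$, with equality if $w_i<1$. These quantities sum to at most $d$. So the deterministic set $\mathcal L$ of rows in blocks with $w_i<1$ has at most $m=\lceil2d/\beta\rceil$ elements.

For a unit vector $g$, the variables $w_i\|Z_iV_0^{-1/2}g\|^2$ are independent. Each is the squared norm of a possibly noncentred Gaussian vector, so its sub-exponential norm is at most $C$ times its mean. The means are at most $\beta$ and sum to at most one. By Bernstein's inequality, the sum deviates from its mean by more than $1/4$ with probability at most $2e^{-c/\beta}$. Take a union bound over a $1/4$-net of size $9^d$, with $C_0$ large. With probability at least $1-e^{-u}$,
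$$\tfrac12V_0\preceq\delta I+\sum_iw_iZ_i'Z_i\preceq\tfrac32V_0. \tag{9}$$

*Step 4: describing $G$ by a few rows.* Write $\rho_l'$ for the rows of $Z$ in the Fourier basis. Let $\mathcal V$ be the set of vectors $\nu\in\{0,\dots,18m\}^{\mathcal L}$ with at most $4d$ nonzero entries, and put
$$V_\nu=V_0+\sum_{l\in\mathcal L}\nu_l\rho_l\rho_l' .$$
Since $d\log(d+u)\le d^2+u$,
$$\log|\mathcal V|\le4d\log(1+18m^2)\le C(N^2+u). \tag{10}$$
We claim that on the event (9), some $\nu\in\mathcal V$ satisfies
$$G/3\preceq V_\nu\preceq30\,G. \tag{11}$$

Let $G_*=V_0+\sum_{\mathcal L}\rho_l\rho_l'$. By (9), $\frac23G\preceq G_*\preceq3G$. Discard the rows in $\mathcal L$ with $\rho_l'G_*^{-1}\rho_l<1/(2m)$, whose outer products sum to at most $G_*/2$. Let $H$ be the sum of the remaining outer products, so that $V_0+H\succeq G_*/2$.

Apply (S) to $H$. Each resulting weight satisfies $\nu_l\rho_l\rho_l'\preceq9G_*$, and hence $\nu_l\le18m$. After rounding the weights up to integers, $H\preceq\sum\nu_l\rho_l\rho_l'\preceq10H$. Thus $G_*/2\preceq V_\nu\preceq10G_*$, which gives (11).

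*Step 5: conditional mixtures.* Fix $\nu\in\mathcal V$ and let $\mathcal I$ be the set of blocks meeting its support. Put
$$G_-=\sum_{i\notin\mathcal I}Z_i'Z_i,\qquad U=\sum_{i\notin\mathcal I}Z_i'\mathbf E_i.$$
Conditioning on the blocks in $\mathcal I$ fixes $V_\nu$ and leaves the law of the other blocks unchanged. We may therefore integrate (8) against the probability density proportional to $\exp\{-\operatorname{tr}(\Theta V_\nu\Theta')/4\}$. This gives
$$E\Big[\det(I+V_\nu^{-1}G_-)^{-p/2}\exp\big\{\tfrac14\operatorname{tr}U'(V_\nu+G_-)^{-1}U\big\}\Big]\le\exp(CN^2+n\mu/2).$$
Also, $\sum_{\mathcal I}\|\mathbf E_i\|_F^2$ is chi-squared with at most $8dp\le16N^2$ degrees of freedom. By Markov's inequality and (10), with probability at least $1-2e^{-u}$, every $\nu\in\mathcal V$ satisfies
$$\operatorname{tr}U'(V_\nu+G_-)^{-1}U\le2p\log\det(I+V_\nu^{-1}G_-)+C(N^2+n\mu+u)$$
and $\sum_{\mathcal I}\|\mathbf E_i\|_F^2\le C(N^2+u)$.

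For the $\nu$ in (11), the determinant is at most $4^d$, and $V_\nu+G_-\preceq31G$. Hence, with probability at least $1-3e^{-u}$,
$$\|G^{-1/2}Z'\mathbf E\|_F^2\le2\|G^{-1/2}U\|_F^2+2\sum_{\mathcal I}\|\mathbf E_i\|_F^2\le C(N^2+n\mu+u).$$
The bound does not involve $\delta$, and the left side increases to $\|P_Z\mathbf E\|_F^2$ as $\delta\downarrow0$. Replacing $u$ by $u+\log3$ completes the proof. $\square$

**Proof of Theorem 4.** The statement is empty for $k<4$ if $C\ge9$. Otherwise let $K=2\lfloor k/4\rfloor$, so that $k/4\le K\le k/2$. Let $(\epsilon_t)_{t\in\mathbb Z}$ be scalar standard Gaussian noise, and write $\epsilon=(\epsilon_1,\dots,\epsilon_n)'$. Let $Q$ be the projection of $\mathbb R^n$ onto the orthogonal complement of the polynomials of degree less than $K$.

*Step 1: the filter.* Put $\kappa=K/(en)$ and
$$h(\omega)=\frac{|1-e^{i\omega}|^{2K}+\kappa^{2K}}{|1-e^{i\omega}|^{2K}+(\kappa/2)^{2K}}\ge1 .$$
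By the Fejér–Riesz theorem, there are real polynomials $a,b$ of degree $K$, with $a(0)=b(0)=1$ and no zeros in the closed unit disc, such that $|b/a|^2=\tau h$ on the circle for some $\tau>0$. We have $h\ge2^K$ for $|\omega|\le\kappa/2$, so Jensen's formula gives
$$-\log\tau=\int_{-\pi}^{\pi}\log h\,\frac{d\omega}{2\pi}\ge\frac{K^2}{30n}. \tag{12}$$

Let $\xi_t=\{b(\mathsf L)/a(\mathsf L)\}\epsilon_t$ and $\xi=(\xi_1,\dots,\xi_n)'$. With $u_\omega=(e^{it\omega})_{t=1}^n$,
$$\operatorname{Cov}(Q\xi)=\tau(Q+H),\qquad H=\int_{-\pi}^{\pi}Qu_\omega u_\omega^*Q\,\{h(\omega)-1\}\frac{d\omega}{2\pi}\succeq0 .$$
Taylor expansion about the midpoint of $J$, with $K!\ge(K/e)^K$, gives
$$\|Qu_\omega\|^2\le n\min\big\{1,(|\omega|/2\kappa)^{2K}\big\}.$$
Also $h(\omega)-1\le(2\kappa/|\omega|)^{2K}$, since $|1-e^{i\omega}|\ge|\omega|/2$. Hence
$$\operatorname{tr}H\le\frac n{2\pi}\int_{\mathbb R}\min\{1,(2\kappa/\omega)^2\}\,d\omega=\frac{4n\kappa}{\pi}\le K .$$

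*Step 2: the fall in the sum of squares.* Let $Y=\|\epsilon\|^2-\|Q\xi\|^2$. By (12) and $n\ge K^2$,
$$EY=n-\tau(n-K+\operatorname{tr}H)\ge n(1-\tau)\ge K^2/60 .$$

The vector $\xi^-=\xi-E(\xi\mid\epsilon)$ satisfies $a(\mathsf L)\xi_t^-=0$ for $K<t\le n$. So $\operatorname{Cov}(Q\xi^-)$ has rank at most $K$. It is also bounded above by $\tau(Q+H)$, so its trace is at most $\tau(K+\operatorname{tr}H)$. It follows that
$$\|\operatorname{Cov}(Q\xi,\epsilon)\|_F^2=\operatorname{tr}\operatorname{Cov}(Q\xi)-\operatorname{tr}\operatorname{Cov}(Q\xi^-)\ge\tau(n-2K).$$
Moreover $\|\operatorname{Cov}(Q\xi)\|_F^2\le\tau^2(n+K+K^2)$. Therefore
$$\operatorname{Var}Y=2n+2\|\operatorname{Cov}(Q\xi)\|_F^2-4\|\operatorname{Cov}(Q\xi,\epsilon)\|_F^2\le2n(1-\tau)^2+12K^2\le2EY+12K^2 .$$
Chebyshev's inequality gives
$$P(Y\ge K^2/120)\ge1-C/K^2. \tag{13}$$

*Step 3: a stationary autoregression that realises this fall.* For small $\varphi>0$ and $0<\rho<1$, put
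$$d_\varphi(z)=\prod_{l=1}^{K/2}(1-e^{il\varphi}z)(1-e^{-il\varphi}z),\qquad\phi(z)=d_\varphi(\rho z)\,a(z)=1-\sum_{l=1}^{2K}\phi_lz^l .$$
Let $w_t$ be the stationary solution of $\phi(\mathsf L)w_t=\epsilon_t$. Let $\mathcal W\subset\mathbb R^n$ be spanned by its lags $1,\dots,2K$. Then $\mathcal W$ consists of the sequences $\{g(\mathsf L)/\phi(\mathsf L)\}\epsilon_{t-1}$, where $g$ is a real polynomial of degree less than $2K$.

Taking $g(z)=\{a(z)-b(z)\}d_\varphi(\rho z)/z$ shows that $\epsilon-\xi\in\mathcal W$. Thus
$$\|P_{\mathcal W}\epsilon\|^2=\|\epsilon\|^2-\operatorname{dist}(\xi,\mathcal W)^2 .$$

The space $\mathcal W$ also contains the real and imaginary parts of $(v_t^{(l)}/v_1^{(l)})_{t=1}^n$, where $v_t^{(l)}=(1-\rho e^{il\varphi}\mathsf L)^{-1}\epsilon_{t-1}$ and $1\le l\le K/2$. As $\rho\uparrow1$,
$$v_t^{(l)}=(\rho e^{il\varphi})^{t-1}v_1^{(l)}+O_P(1),\qquad|v_1^{(l)}|\to\infty\text{ in probability}.$$
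These $K$ vectors therefore converge in probability to a basis of
$$\{v\in\mathbb R^n:d_\varphi(\mathsf L)v_t=0\text{ for }K<t\le n\}.$$
This space depends continuously on the coefficients of $d_\varphi$, as one sees by parametrising it by $v_1,\dots,v_K$. As $\varphi\to0$, it tends to the polynomials of degree less than $K$.

Choose first $\varphi$ small and then $\rho$ close to one. By (13),
$$P\big(\|P_{\mathcal W}\epsilon\|^2>K^2/240\big)\ge1-C/K^2. \tag{14}$$

*Step 4: embedding in a VAR($q$) model.* Put $\phi_l=0$ for $l>2K$. With further independent standard noises $\epsilon_{j,t}$ and $\sigma>0$, consider
$$x_{1,t}=\sum_{j=1}^p\sum_{i=1}^q\phi_{(j-1)q+i}\,x_{j,t-i}+\epsilon_t,\qquad x_{j,t}=x_{j-1,t-q}+\sigma\epsilon_{j,t}\quad(2\le j\le p).$$
Its autoregressive polynomial has determinant $\phi(z)$, so the model is stable. Let $S$ consist of the $2K$ positions in the first row with $(j-1)q+i\le2K$.

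As $\sigma\to0$, the stationary regressors $x_{j,t-i}$ converge almost surely to $w_{t-(j-1)q-i}$. The error covariance is diagonal, so $T_S(J)$ is the squared norm of the projection of $\epsilon$ onto the regressors in $S$. By lower semicontinuity, (14) holds for $T_S(J)$, with a larger $C$, once $\sigma$ is small. Finally, dividing coordinates $2,\dots,p$ by $\sigma$ makes $\Sigma=I_p$ and leaves $T_S(J)$ unchanged. $\square$

**Proof of Theorem 1.** If $s\le N$, apply Theorem 2, Markov's inequality and a union bound over the at most $(epN/s)^s$ sets of size $s$. If $s>N$, use $T_s^{\rm sub}\le T^{\rm ols}$ and Theorem 3. This proves the tail bound, and integration gives the upper bound on the mean.

For the lower bound, first take $A^{(1)}=0$ and $\Sigma=I_p$, and let $n\to\infty$. Then $n^{-1}\sum z_tz_t'\to I_N$ in probability. By the martingale central limit theorem, $n^{-1/2}\sum\varepsilon_tz_t'$ converges in distribution to a standard Gaussian matrix $\Xi$. So $T^{\rm sub}_s(J)$ converges in distribution to the sum of the $s$ largest of $pN$ independent $\chi_1^2$ variables.

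Form $s$ disjoint groups of $\lfloor pN/s\rfloor$ of these variables and take the maximum in each. This shows that the limit has mean at least $cs\log(epN/s)$. By Fatou's lemma, the supremum in the theorem is at least as large.

That bound also covers the quadratic term when $k=\min(s,N)$ is below an absolute constant. For larger $k$, Theorem 4 gives a mean of at least $ck^2$. $\square$

**Proof of Corollary 1.** Apply the tail bound of Theorem 1 with $u=\log(pNT^2/\alpha)$ to every interval and every $s\le pN$. Since $\Psi(s)\ge\log(epN)$, all the best-subset statistics are below their thresholds with probability at least $1-\alpha$. On the same event, the case $s=1$ and (1) show that all the lasso statistics vanish. $\square$

**Proof of Corollary 2.** The level of the lasso test follows from Theorem 1 and (1). The hypothesis makes $s$ larger than any given absolute constant. By Theorem 4, a valid best-subset threshold is then at least $c_0s^2$ for all $n\ge s^2$.

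Under the stated alternative, $n^{-1}\sum z_tz_t'\to I_N$ in probability, and $n^{-1/2}\sum y_tz_t'$ converges in distribution to $H+\Xi$. With probability at least $1-\alpha$, we have $\max_{ij}\Xi_{ij}^2\le m$, where $m=2\log(2pN/\alpha)$. On this event the limiting statistics satisfy
$$(T_1^{\rm sub})^{1/2}\ge\|H\|_F/\sqrt s-\sqrt m,\qquad(T_s^{\rm sub})^{1/2}\le\|H\|_F+\sqrt{sm}.$$
The first inequality and (1) give (a). The second gives (b), because the lower bound on $s$ ensures that $sm\le c_0s^2/9$. $\square$

**Proof of Corollary 3.** For an interval $I$ on which $A_t$ is constant, let $X_I$ and $\mathbf E_I$ have rows $z_t'$ and $(\Sigma^{-1/2}\varepsilon_t)'$, $t\in I$. By Theorem 3 and a union bound, with probability at least $1-\alpha/2$ all such intervals satisfy
$$\|P_{X_I}\mathbf E_I\|_F^2\le b,\qquad b=C\{N^2+\log(T/\alpha)\}. \tag{15}$$

(a) Let $J_-$ and $J_+$ be the intervals before and after $J$. Evaluating at $A^{(1)}$ bounds $\mathrm{RSS}([1,T])$ from above. Fitting $J_-$ and $J_+$ separately bounds $\mathrm{RSS}([1,T]\setminus J)$ from below. Hence
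$$T^{\rm unk}(J)\le T^{\rm ols}(J_-)+T^{\rm ols}(J)+T^{\rm ols}(J_+)\le3b.$$

(b) Replace $x_t$ by $\Sigma^{-1/2}x_t$, so that $\Sigma=I_p$, and take $J=[\eta_1,\eta_2]$. For $I\in\{J_-,J,J_+\}$ with true matrix $A_I$, and for any $A$, (15) gives
$$\sum_{t\in I}\|x_t-Ax_{t-1}\|^2\ge\|\mathbf E_I\|_F^2+\tfrac12\|X_I(A-A_I)'\|_F^2-2b .$$

Both $J$ and the longer of $J_-$ and $J_+$ have length at least $n$. Let $I$ be either of these two intervals, and let $I_0$ be $I$ without its last point. Then
$$X_I'X_I\succeq\sum_{t\in I_0}x_tx_t'\succeq\mathbf E_{I_0}'\mathbf E_{I_0}-\mathbf E_{I_0}'P_{X_{I_0}}\mathbf E_{I_0}\succeq(n/2-b)I_p\succeq(n/4)I_p .$$
The third inequality uses (15) and the standard lower bound on the smallest singular value of a Gaussian matrix. Since $n\ge Cb$, that bound holds for both intervals with probability at least $1-\alpha/2$.

Finally, $\mathrm{RSS}(J)+\mathrm{RSS}([1,T]\setminus J)\le\sum_t\|\varepsilon_t\|^2$, so
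$$T^{\rm unk}(J)\ge\frac n8\min_A\big\{\|A-A^{(1)}\|_F^2+\|A-A^{(2)}\|_F^2\big\}-6b=\frac n{16}\|A^{(2)}-A^{(1)}\|_F^2-6b .$$
Under the stated condition this exceeds the threshold. $\square$
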